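\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Curvature Bottleneck in Deep Fr\'echet Neural Networks:\\ Sharp Width Requirements and an Untied Output Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

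\begin{abstract}
Deep Fr\'echet neural networks (DFNNs) predict a response in a metric space by applying global Fr\'echet regression to the last hidden layer of a network. For responses in $\R^k$, a last layer of $k$ units suffices for arbitrary accuracy. We determine how wide this layer must be when the response space is curved, with no restriction on the earlier layers. On a convex ball in an analytic manifold, the least universal width equals the rank of the multidimensional scaling kernel, which is infinite for every non-flat symmetric space. On small balls in spheres, hyperbolic spaces and spaces of positive-definite matrices of large dimension $k$, the width needed for error $\varepsilon$ is $k^{\Theta(\log(1/\varepsilon))}$. On a hyperbolic ball of radius $R$ it is $e^{(k-1+o(1))R}$, and narrower networks cannot even fit noiseless training data. The cause is the symmetry of the global Fr\'echet regression weights. We prove that replacing their inverse covariance matrix by a trainable affine map reduces the width, for every distribution, to order $\mathrm{dimension}+\log(1/\varepsilon)$ on the small balls and to a polynomial in $k$, $R$ and $1/\varepsilon$ on the large ones.
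\end{abstract}

\section{Introduction}

Directions, shapes, covariance matrices and hierarchical objects are naturally represented as points of curved spaces. When they arise as responses, the usual regression target is the conditional Fr\'echet mean \citep{PM19}. Several deep learning methods for this target have recently been proposed \citep{IZM25,KCD25,ZIM26,MLM26}.

The DFNN of \citet{KCD25} is especially economical. A standard network computes $q$ features, global Fr\'echet regression turns them into a prediction, and the features are trained to minimize the prediction error itself. For Euclidean responses this is an ordinary network with a linear output layer, so $q$ never needs to exceed the dimension of the response. The experiments of \citet{KCD25} use at most $32$ units in the last hidden layer, after layers with up to $4096$ units. Their universal approximation theorem states no bound on $q$, while their risk bound grows with $q$, and the estimator requires $q$ to be smaller than the sample size.

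It is therefore important to know whether a narrow last layer still suffices when the response space is curved. There is reason to expect that it does. On a $k$-dimensional manifold, weighted Fr\'echet means of $k+1$ suitable points fill an open set \citep{P18}. Moreover, end-to-end training needs only the minimizer of the conditional Fr\'echet objective, so the hidden layers might compensate for any error in the objective itself.

We show that they cannot. The output layer is an orthogonal projection, and a projection cannot amplify the part of the signal that it retains to make up for the part that it discards. In Euclidean space nothing relevant need be discarded. In curved spaces the loss is unavoidable, and we determine the resulting width requirements. They are superpolynomial in the dimension as the error decreases, and exponential in the radius in hyperbolic space. These lower bounds allow arbitrary features, so they apply to every depth and every training algorithm.

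The analysis also identifies a remedy. In global Fr\'echet regression the same whitened features describe the point being predicted and the observations being weighted. We untie these two roles with one trainable affine map. This changes nothing for Euclidean responses, and it reduces the required width exponentially in the curved spaces above.

The closest earlier result is the qualitative approximation theorem of \citet{KCD25}. Width lower bounds based on rank or convexity are known for finite output spaces \citep{RA16,YDSC18}. A rank count cannot explain our results, because the tied and untied layers obey the same rank constraint.

Section~\ref{sec:layers} defines the two output layers, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{sec:related} reviews related work and the origins of the tools we use. All proofs are in Appendices~\ref{sec:aux} and~\ref{sec:proofs}.

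\subsection*{Main Contributions}
\begin{itemize}
\item We identify exactly the least width at which DFNNs are universal on a convex ball in an analytic manifold. In the worst case, learning the minimizer requires as many features as representing the entire objective (Theorem~\ref{thm:rank}).
\item We give matching bounds on the order of the logarithm of the required width for spheres, hyperbolic spaces and positive-definite matrices in high dimension (Theorem~\ref{thm:dim}).
\item We find the exact exponential growth rate of the width on hyperbolic balls. It is that of a lookup table, and the lower bound also holds for the training risk (Theorem~\ref{thm:hyp}).
\item We introduce an untied output layer and prove that it avoids both the superpolynomial and the exponential growth, for every distribution (Theorem~\ref{thm:untied}).
\end{itemize}

\section{Tied and Untied Fr\'echet Output Layers}\label{sec:layers}

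Let $(\Omega,d)$ be a metric space. A \emph{model} is the law of a pair $(X,Y)$ on $[0,1]^p\times\Omega$, where $p$ is arbitrary and $Y$ is bounded. Write $\mu$ for the law of $X$, put $M(\omega,x)=\E\{d^2(\omega,Y)\mid X=x\}$, and let $m_\oplus(x)$ minimize $M(\cdot,x)$. The error of a predictor $m$ is
\[
\err(m)=\big[\E\, d^2\{m(X),m_\oplus(X)\}\big]^{1/2}.
\]

Let $g\in L^2(\mu;\R^q)$ be a feature map with mean $\bar g$ and covariance $\Sigma$. Redundant coordinates are dropped, so that $\Sigma$ is invertible. The DFNN weights are
\begin{equation}\label{eq:tied}
s_g(x,x')=1+\{g(x)-\bar g\}^\top\Sigma^{-1}\{g(x')-\bar g\}.
\end{equation}
An \emph{output} $m_g$ is any measurable selection of global minimizers over $\Omega$ of
\[
M_g(\omega,x)=\E\{s_g(x,X)\,d^2(\omega,Y)\}.
\]
In a DFNN, $g$ is the last hidden layer of a ReLU network. The sample version is obtained by taking the empirical law as the model.

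Let $Q(\Omega,\varepsilon)$ be the least $q$ with the following property: for every model there is a ReLU network with at most $q$ units in its last hidden layer, all of whose outputs satisfy $\err(m_g)\le\varepsilon$. The depth and the earlier widths are unrestricted.

The function $s_g$ is the kernel of the orthogonal projection $\Pi$ of $L^2(\mu)$ onto the span of $1,g_1,\dots,g_q$, so $M_g(\omega,\cdot)=\Pi M(\omega,\cdot)$. This projection also acts on square-integrable functions $\psi$ with values in a real or complex Hilbert space. If $N$ is the integral operator with kernel $\ip{\psi(x)}{\psi(x')}$, then
\begin{equation}\label{eq:budget}
\E\|\Pi\psi(X)\|^2=\iint s_g(x,x')\ip{\psi(x)}{\psi(x')}\dd\mu\dd\mu=\tr(\Pi N)
\le\min\{\tr N,\ (q+1)\|N\|_{\rm op}\}.
\end{equation}

\begin{remark}
A star with $J$ legs of unit length shows the effect of Eq.~\eqref{eq:budget}. Let $Y$ be the tip of leg $j$ when $X\in A_j$, where the $A_j$ partition the cube and $\mu(A_j)=1/J$. At $x\in A_j$ the correct tip has total weight $H(x)=\Pi1_{A_j}(x)$. At height $t$ on its leg the objective is $H(1-t)^2+(1-H)(1+t)^2$, so the output can enter that leg only if $H>1/2$. Since $\E H^2(X)\le(q+1)/J$, we get $\err^2(m_g)\ge1-4(q+1)/J$, although the space is one-dimensional.
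\end{remark}

The \emph{untied} output layer replaces Eq.~\eqref{eq:tied} by
\begin{equation}\label{eq:untied}
s(x,x')=1+\{\mathbf A g(x)+\mathbf c\}^\top\{g(x')-\bar g\},
\end{equation}
where $\mathbf A\in\R^{q\times q}$ and $\mathbf c\in\R^q$ are trained together with $g$. The weights still average to one, and the prediction is still a weighted Fr\'echet mean of the responses. Define $Q^{\rm u}(\Omega,\varepsilon)$ as we defined $Q(\Omega,\varepsilon)$, using these weights.

\begin{remark}
The choice $\mathbf A=\Sigma^{-1}$, $\mathbf c=-\Sigma^{-1}\bar g$ recovers the DFNN. For $\Omega=\R^k$ every untied output is affine in $g(x)$, and the tied output is the best affine predictor. Thus both layers reduce to an ordinary linear output layer for Euclidean responses.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

We work with response spaces on which Fr\'echet means are unique and stable, so that none of the lower bounds is caused by an ill-defined target.

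\begin{assumption}\label{ass}
$\Omega$ is a compact, geodesically convex ball with center $o$ in a complete real-analytic Riemannian manifold. The function $d^2$ is analytic near $\Omega\times\Omega$. For some $\lambda>0$, the Hessian of $d^2(\cdot,y)$ is at least $2\lambda$ on $\Omega$ for every $y\in\Omega$.
\end{assumption}

This holds for all small balls, for spherical caps of radius less than $\pi/4$, and, with $\lambda=1$, for all balls in hyperbolic space or in the space of positive-definite matrices. It implies
\begin{equation}\label{eq:growth}
M(\omega,x)-M\{m_\oplus(x),x\}\ge\lambda\, d^2\{\omega,m_\oplus(x)\}.
\end{equation}
In particular, the excess Fr\'echet risk of any predictor $m$ is at least $\lambda\err^2(m)$.

Let $\rk(\Omega)\le\infty$ be the rank of the kernel
\[
B(\omega,y)=d^2(\omega,y)-d^2(\omega,o)-d^2(o,y)
\]
of classical multidimensional scaling. A Euclidean ball in $\R^k$ has rank $k$.

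\begin{theorem}\label{thm:rank}
Under Assumption~\ref{ass},
\[
\sup_{\varepsilon>0}Q(\Omega,\varepsilon)=\rk(\Omega).
\]
Moreover, there is a single model, with $X$ uniform on a cube and $m_\oplus$ analytic, such that
$\inf_{g\in L^2(\mu;\R^q)}\err(m_g)>0$ for every integer $q<\rk(\Omega)$.
\end{theorem}

\begin{corollary}\label{cor}
If, in addition, the manifold is locally symmetric and not flat, then no finite last-layer width is universal, whatever the depth.
\end{corollary}

We next quantify the growth of the width. Let $\M$ be one of the following: the unit sphere $\mathbb S^k$, the hyperbolic space $\mathbb H^k$ of curvature $-1$, or the space $\mathcal P_{k+1}$ of positive-definite $(k+1)\times(k+1)$ matrices. The last carries the affine-invariant metric, normalized as $d(\omega,y)=8^{-1/2}\|\log(\omega^{-1/2}y\,\omega^{-1/2})\|_{\rm F}$. Write $K=\dim\M$, and let $\B_\rho$ be the closed ball of radius $\rho$ about a point $o$.

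\begin{theorem}\label{thm:dim}
There is an absolute constant $\rho_0>0$ with the following property. For each $\rho\in(0,\rho_0]$ there are $c,C,\varepsilon_0>0$, depending only on $\rho$, such that for all $k\ge4$ and $\varepsilon\le\varepsilon_0$,
\[
\frac1{20}\binom{\lfloor k/2\rfloor+\ell-1}{\ell}-1\ \le\ Q(\B_\rho,\varepsilon)\ \le\ \binom{K+L}{L},
\]
where $\ell=\lfloor c\log(1/\varepsilon)\rfloor$ and $L=\lceil C\log(1/\varepsilon)\rceil$. In particular,
\[
Q(\B_\rho,\varepsilon)=k^{\Theta(\log(1/\varepsilon))}\qquad\text{whenever }\log(1/\varepsilon)\le\sqrt k.
\]
The lower bound holds for arbitrary square-integrable features. It remains valid if the output may range over any larger concentric ball or over all of $\M$.
\end{theorem}

For $\mathbb S^k$ and $\mathbb H^k$, the logarithms of the two bounds have the same order for all $k\ge4$ and all small $\varepsilon$. In the models that prove the lower bound, $m_\oplus$ is a linear function of $x$ in standard coordinates on a sphere or hyperboloid.

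Theorem~\ref{thm:dim} concerns small errors. When hyperbolic responses are widely spread, the bottleneck produces errors comparable to the diameter of the space.

\begin{theorem}\label{thm:hyp}
Fix $k\ge2$ and let $\Omega=\B_R\subset\mathbb H^k$.
\begin{enumerate}
\item[(i)] For every $\varepsilon\in(0,1]$, we have $\lim_{R\to\infty}R^{-1}\log Q(\B_R,\varepsilon)=k-1$.
\item[(ii)] Let $X$ be uniform on the unit sphere of $\R^k$ and let $Y=\exp_o(RX)$. For each $\eta\in(0,1)$ there is $R_0(k,\eta)$ such that, if $R\ge R_0$ and $q\le e^{(1-\eta)(k-1)R}$, then every $g\in L^2(\mu;\R^q)$ satisfies
\[
\E\, d^2\{Y,m_g(X)\}\ge(\eta/3)^3R^2.
\]
\item[(iii)] In the setting of (ii), take an i.i.d.\ sample of size $n\ge R^3(q+1)\log n$. With probability at least $1-1/n$, the empirical Fr\'echet risk of the sample DFNN is at least $(\eta/3)^3R^2$, simultaneously for all feature maps of width $q$.
\end{enumerate}
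\end{theorem}

Here and below, a predictor on a sphere is placed in the unit cube by an affine map. In (ii) the optimal risk is zero and the constant predictor $o$ has risk $R^2$. The upper bound in (i) uses one indicator feature for each small cell of $\Omega$. To exponential order, therefore, learned features do no better than a lookup table.

Our last result shows that untying removes both effects.

\begin{theorem}\label{thm:untied}
There is an absolute constant $C$ such that the following hold for all $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(i)] For the balls in Theorem~\ref{thm:dim}, $Q^{\rm u}(\B_\rho,\varepsilon)\le C\{K+\log(1/\varepsilon)\}$.
\item[(ii)] For $\B_R\subset\mathbb H^k$ with $R\ge1$, $Q^{\rm u}(\B_R,\varepsilon)\le Ck(R/\varepsilon)^5$.
\end{enumerate}
\end{theorem}

These bounds do not depend on $p$ and require no smoothness or support condition on the model.

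\begin{remark}
The lower bounds are also lower bounds on the approximation term $\Upsilon_L$ in the risk bounds of \citet{KCD25}. Their Assumptions~5 and~6 give $\lambda_{\min}(\Sigma)\ge\lambda_\star$ and make $g$ a $W^\star$-Lipschitz map, so that $q\lambda_\star\le\tr\Sigma\le p(W^\star)^2/4$. By Corollary~\ref{cor}, these constants must be allowed to depend on the target accuracy. If they are fixed, increasing the depth need not drive $\Upsilon_L$ to zero.
\end{remark}

\begin{remark}
Ridge regularization does not help. The lower-bound proofs remain valid when $\Pi$ is replaced by a real self-adjoint operator $S$ with $0\preceq S\preceq I$, $S1=1$ and $\tr S\le q+1$, since $\tr(SN)$ and $\tr(S^2N)$ obey the bounds used for $\tr(\Pi N)$. They therefore bound the effective degrees of freedom of every Fr\'echet regression built on a symmetric shrinkage smoother.
\end{remark}

\section{Discussion}\label{sec:disc}

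Two output layers that coincide for Euclidean responses can differ exponentially in the width they need on curved spaces. The inverse covariance matrix in global Fr\'echet regression is optimal in the Euclidean case, and fixing it is what creates the bottleneck in the curved case. This suggests training that matrix when responses lie on a sphere, in hyperbolic space or among covariance matrices. Initializing Eq.~\eqref{eq:untied} at the tied value starts from the original DFNN.

The lower bounds concern worst-case models, and the constants in Theorem~\ref{thm:dim} have not been optimized. They do not conflict with the experiments of \citet{KCD25}, four of whose five examples use convex subsets of Hilbert spaces. Theorem~\ref{thm:untied} is an approximation result. It does not bound the size of the earlier layers or give optimization or generalization guarantees, and we report no experiments. Those questions, and the corresponding widths for phylogenetic tree spaces and multivariate Wasserstein spaces, are left for future work.

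\appendix

\section{Detailed Review of Related Work}\label{sec:related}

\subsection{Deep Learning with Metric-Space-Valued Responses}
\citet{IZM25} and \citet{CZIM26} combine a learned low-dimensional representation with local Fr\'echet regression. \citet{ZIM26} learn one nonnegative weight for each anchor response and prove an approximation theorem for targets of that form. \citet{MLM26} fit one scalar network for each anchor and obtain rates under compositional structure. These methods do not use the projection in Eq.~\eqref{eq:tied} as their output layer, and our lower bounds do not concern them. We know of no earlier width lower bound for DFNNs that is caused by curvature.

\subsection{Output Bottlenecks and Loss Embeddings}
The star in Section~\ref{sec:layers} is related to the masking of classes in linear regression on indicators \citep[Section~4.2]{HTF09}. The easy direction of Theorem~\ref{thm:rank}, that a loss of rank $r$ needs only $r$ features, is familiar from surrogate risk minimization \citep{RA16}. Factoring a loss through a Hilbert space is the implicit loss embedding of \citet{CRR20}; we need a version whose constants do not depend on the dimension. Compressing outputs by random projection goes back at least to \citet{HKLZ09}, and separate query and key maps are standard in attention \citep{V17}. The additional step in Theorem~\ref{thm:untied}(i) is to preserve the gradient at the target exactly, which gives logarithmic dependence on the accuracy.

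\subsection{Distance Kernels and Calibration Weights}
Spectra and signatures of squared-distance kernels are studied by \citet{KST22,KMS25}, and \citet{FLH15} show that curvature obstructs positive definiteness of Gaussian kernels. The distributions in the proof of Theorem~\ref{thm:rank} use the minimum $\chi^2$ calibration weights of \citet{DS92}.

\section{Auxiliary Lemmas}\label{sec:aux}

For $u,h\in L^2(\mu;\R^q)$, let $M_{u,h}$ be the objective with weights $1+u(x)^\top\{h(x')-\E h(X)\}$. These weights have the form of Eq.~\eqref{eq:untied} with the $2q$ features $(u,h)$. Write $\osc$ for the supremum minus the infimum over $\Omega$.

\begin{lemma}\label{lem:approx}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] If $\widetilde m(x)$ minimizes $\widetilde M(\cdot,x)$, then $\lambda\err^2(\widetilde m)\le\E\osc\{\widetilde M(\cdot,X)-M(\cdot,X)\}$.
\item[(ii)] For square-integrable features, $M_g$ and $M_{u,h}$ can be approximated arbitrarily well, in the norm $\E\sup_\omega|\cdot|$, by objectives of the same kind and width whose features form the last hidden layer of a ReLU network.
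\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Eq.~\eqref{eq:growth}. For (ii), ReLU networks with linear outputs are dense in $L^2(\mu)$. Adding a constant makes their outputs positive on the cube, so that a final ReLU has no effect. This shift leaves Eq.~\eqref{eq:tied} unchanged and is absorbed by $\mathbf c$ in Eq.~\eqref{eq:untied}. As the features converge in $L^2(\mu)$, the weights converge in $L^1(\mu\otimes\mu)$. Since $d^2$ is bounded, the claim follows.
\end{proof}

On the sphere ($\kappa=1$) and the hyperboloid ($\kappa=-1$), write $[v]=(\sqrt{1-\kappa\, v\cdot v},\,v)$ and $o=[0]$. Then
\begin{equation}\label{eq:G}
\begin{gathered}
d^2([v],[w])=-\kappa\, G\big(\sqrt{1-\kappa\, v\cdot v}\sqrt{1-\kappa\, w\cdot w}+\kappa\, v\cdot w\big),\\
G(c)=2\int_0^\infty\log\frac{c+\cosh u}{1+\cosh u}\dd u .
\end{gathered}
\end{equation}
Indeed, $G(\cosh t)=t^2$ and $G(\cos t)=-t^2$. This follows from $\int_0^\infty(\cosh t+\cosh u)^{-1}\dd u=t/\sinh t$ and analytic continuation.

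\begin{lemma}\label{lem:factor}
There are absolute constants $\rho_0,\rho_1,C>0$ such that, for each of the spaces $\M$, the following objects exist:
\begin{itemize}
\item a $C$-bi-Lipschitz chart $v$ from $\B_{\rho_0}$ into $\{v\in\R^K:|v|\le\rho_1/2\}$;
\item a separable real Hilbert space $H$ and a continuous map $b:\B_{\rho_0}\to H$;
\item a holomorphic map $a$ from $\{v\in\C^K:|v|<\rho_1\}$ to the complexification of $H$, real at real points.
\end{itemize}
They satisfy $\|a\|,\|b\|\le C$ and $d^2(\omega,y)=\ip{a(v(\omega))}{b(y)}$. Every $\B_\rho$ with $\rho\le\rho_0$ has diameter at most $1$ and satisfies Assumption~\ref{ass} with $\lambda=1/2$.
\end{lemma}

\begin{proof}
We first obtain, in coordinates $v$ for $\omega$ and $w$ for $y$, an expansion
\begin{equation}\label{eq:series}
d^2(\omega,y)=\sum_\iota c_\iota\ip{A_\iota(v)}{B_\iota(w)},\qquad \sum_\iota|c_\iota|\rho_1^{i_\iota+j_\iota}\le C.
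\end{equation}
Here $A_\iota,B_\iota$ are polynomial maps with $\|A_\iota(v)\|\le|v|^{i_\iota}$ and $\|B_\iota(w)\|\le|w|^{j_\iota}$, also for complex arguments.

For the sphere and the hyperboloid, Eq.~\eqref{eq:G} is a convergent power series in $v\cdot v$, $w\cdot w$ and $v\cdot w$, with coefficients independent of $k$. Each monomial has the form $\ip{(v\cdot v)^iv^{\otimes l}}{(w\cdot w)^jw^{\otimes l}}$.

For matrices take $o=I$, $v=\omega^{-1}-I$ and $w=y-I$, with the Frobenius norm. Then $8d^2=\tr\log^2(I+v+w+vw)$. Expand this into traces of words in $v$ and $w$, all of length at least two. The sum in Eq.~\eqref{eq:series} converges when $2\rho_1+\rho_1^2<1$. A pure word satisfies $|\tr v^i|\le|v|^i$ because $i\ge2$, and likewise for $w$. The trace of a mixed word can be written as $\tr(v^{i_1}w^{j_1}\cdots v^{i_l}w^{j_l})$. This is the pairing of $v^{i_1}\otimes\dots\otimes v^{i_l}$ with a rearrangement of the entries of $w^{j_1}\otimes\dots\otimes w^{j_l}$. The Frobenius norm is submultiplicative, so Eq.~\eqref{eq:series} follows.

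Now let $a$ and $b$ be the direct sums of
\[
|c_\iota|^{1/2}\rho_1^{(j_\iota-i_\iota)/2}A_\iota(v)\quad\text{and}\quad \operatorname{sign}(c_\iota)|c_\iota|^{1/2}\rho_1^{(i_\iota-j_\iota)/2}B_\iota(w).
\]
Their squared norms are at most $C$ when $|v|,|w|\le\rho_1$. In each chart, the metric tensor on $|v|\le1/4$ is comparable to the Euclidean one with absolute constants. On the sphere, the Hessian of $d^2$ is at least $2d\cot d$, and on the other two spaces it is at least $2$. The remaining assertions follow by taking $\rho_0$ small.
\end{proof}

We abbreviate $a(v(\omega))$ to $a(\omega)$. By Cauchy's estimates, the first three derivatives of $a$ have operator norms at most $C$ on $|v|\le\rho_1/2$. On the same set, the Taylor polynomial $a_L$ of degree $L$ satisfies $\|a-a_L\|\le C2^{-L}$.

For a bounded subset $T$ of a separable Hilbert space, let $w(T)$ be the expected supremum over $T$ of the absolute value of the isonormal Gaussian process, and let $\operatorname{rad}(T)=\sup_{t\in T}\|t\|$.

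\begin{lemma}\label{lem:gauss}
Let $W\subset S_0$ be finite-dimensional subspaces of a separable Hilbert space, with $\dim W\le q/16$, and let $\beta\in W$. Let $\Gamma:\R^q\to S_0$ have independent standard Gaussian columns, and put $u=(P_W\Gamma)^+\beta$, where $P_W$ is the orthogonal projection onto $W$. Then $\Gamma u-\beta\perp W$ almost surely. For each bounded $T$ and $z>0$, with probability at least $1-e^{-q/32}-e^{-z^2/2}$,
\[
|u|\le\frac{2\|\beta\|}{\sqrt q}\quad\text{and}\quad
\sup_{t\in T}|\ip{t}{\Gamma u-\beta}|\le\frac{2\|\beta\|}{\sqrt q}\{w(T)+z\operatorname{rad}(T)\}.
\]
\end{lemma}

\begin{proof}
The map $P_W\Gamma$ is almost surely onto $W$, so $P_W\Gamma u=\beta$. Its least singular value is at least $\sqrt q-\sqrt{\dim W}-t$ with probability at least $1-e^{-t^2/2}$ \citep{DS01}. Taking $t=\sqrt q/4$ bounds $|u|$. Conditionally on $P_W\Gamma$, the vector $\Gamma u-\beta=(I-P_W)\Gamma u$ is $|u|$ times a standard Gaussian vector in $S_0\cap W^\perp$. Projection does not increase $w(T)$, so Gaussian concentration gives the second bound.
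\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:rank} and Corollary~\ref{cor}}

\paragraph{Upper bound.}
Suppose that $B(\omega,y)=\sum_{j\le r}a_j(\omega)b_j(y)$, where $r=\rk(\Omega)$ and the $b_j$ are continuous. Take $g_j(x)=\E\{b_j(Y)\mid X=x\}$. Then $M_g-M$ does not depend on $\omega$, and Lemma~\ref{lem:approx} gives $Q(\Omega,\varepsilon)\le r$ for every $\varepsilon$.

\paragraph{The model.}
We give each conditional law the smallest $L^2$ density compatible with its Fr\'echet mean. A projection can then preserve the means only by preserving the densities.

Let $P_0$ be the image under $\exp_o$ of the uniform law on the tangent ball corresponding to $\Omega$. It has full support. Let $e(\omega)$ and $V(\omega)$ be the mean and covariance of $\log_\omega Y$ under $P_0$. Then $V(\omega)$ is invertible and $e(o)=0$. Define
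\[
\xi(\omega)=-V(\omega)^{-1}e(\omega),\qquad f_\omega(y)=\ip{\xi(\omega)}{\log_\omega y-e(\omega)}.
\]
The function $f_\omega$ lies in the mean-zero subspace $L^2_0(P_0)$, and
\[
\int\log_\omega y\,\{1+f_\omega(y)\}\dd P_0(y)=e(\omega)+V(\omega)\xi(\omega)=0.
\]
Since $f_o=0$, we have $|f_\omega|\le1/2$ for $\omega$ in a small closed ball $U$ about $o$, contained in the interior of $\Omega$. Let $m$ be an analytic diffeomorphism from the unit cube onto a neighborhood of $o$ in $U$. Take $X$ uniform, and let $Y$ given $X=x$ have law $(1+f_{m(x)})P_0$. Because $\nabla_\omega d^2(\omega,y)=-2\log_\omega y$, convexity gives $m_\oplus=m$.

\paragraph{Lower bound.}
Put $\widetilde f_x=\int s_g(x,x')f_{m(x')}\dd\mu(x')\in L^2_0(P_0)$, so that
\[
M_g(\omega,x)=\int d^2(\omega,y)\{1+\widetilde f_x(y)\}\dd P_0(y).
\]
If $\omega=m_g(x)$ is an interior point, then stationarity gives $\int\log_\omega y\,\widetilde f_x(y)\dd P_0(y)=-e(\omega)$. Consequently
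\[
\ip{f_\omega}{\widetilde f_x}=-\ip{\xi(\omega)}{e(\omega)}=\|f_\omega\|^2,
\qquad\text{and so}\qquad \|f_\omega\|\le\|\widetilde f_x\|.
\]
Choose a Lipschitz function $\chi:\Omega\to[0,1]$ equal to $1$ on $U$ and $0$ on $\partial\Omega$. Then $J(\omega)=\chi(\omega)\|f_\omega\|^2$ is Lipschitz, and $J\{m_g(x)\}\le\|\widetilde f_x\|^2$ for almost every $x$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the covariance operator of $f_{m(X)}$. The projection $\Pi$ preserves constants and has rank at most $q$ on their orthogonal complement. Ky Fan's maximum principle therefore gives
\[
\E J\{m_g(X)\}\le\E\|\widetilde f_X\|^2\le\|\E f_{m(X)}\|^2+\sum_{j\le q}\sigma_j=\E J\{m(X)\}-\sum_{j>q}\sigma_j.
\]
Hence
\begin{equation}\label{eq:tail}
\operatorname{Lip}(J)\,\err(m_g)\ge\sum_{j>q}\sigma_j .
\end{equation}

It remains to show that the covariance operator has rank at least $\rk(\Omega)$. Let $h\in L^2_0(P_0)$ lie in its null space. Then $\ip{h}{f_\omega}$ is constant near $o$, and the constant is zero because $f_o=0$. Thus $\phi(\omega)=\int d^2(\omega,y)h(y)\dd P_0(y)$ satisfies $\ip{\nabla\phi}{\xi}=-2\ip{h}{f_\omega}=0$ near $o$.

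The function $A(\omega)=\int d^2(\omega,y)\dd P_0(y)$ is strongly convex with minimizer $o$, and $\xi=\frac12V^{-1}\nabla A$. So $A$ strictly decreases along the flow of $-\xi$ away from $o$, and trajectories starting near $o$ stay near $o$ and converge to it. As $\phi$ is constant on these trajectories, it is constant near $o$, and by analyticity on all of $\Omega$. Therefore $h$ is orthogonal to $B(\omega,\cdot)$ for every $\omega$. These functions are continuous and vanish at $o$, and $P_0$ has full support, so they span a space of dimension $\rk(\Omega)$ modulo constants in $L^2(P_0)$. The null space thus has codimension at least $\rk(\Omega)$. The right side of Eq.~\eqref{eq:tail} is positive for $q<\rk(\Omega)$, which proves the theorem.

\paragraph{The corollary.}
There are a unit-speed geodesic $\gamma$ through $o$ and a parallel unit normal field along it that is an eigenvector of the Jacobi operator with constant eigenvalue $\kappa_0\ne0$. By the Jacobi equation, the Hessian of $d^2(\gamma(t),\cdot)$ at $\gamma(t')$ in this direction is $2\psi(t-t')$, where $\psi(t)=\sqrt{\kappa_0}\,t\cot(\sqrt{\kappa_0}\,t)$. If $\rk(\Omega)$ were finite, small translates of $\psi$ would span a finite-dimensional space on an interval. Then $\psi$ would solve a linear differential equation with constant coefficients and would be entire. But $\psi$ has complex poles, so $\rk(\Omega)=\infty$. \qed

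\subsection{Proof of Theorem~\ref{thm:dim}}

\paragraph{Upper bound.}
Put $\beta(x)=\E\{b(Y)\mid X=x\}$, so that $M(\omega,x)=\ip{a(\omega)}{\beta(x)}$. Take as features the $\binom{K+L}{L}$ coefficients of the polynomial $v\mapsto\ip{a_L(v)}{\beta(x)}$. They are fixed by $\Pi$, so
\[
M(\omega,x)-M_g(\omega,x)=\ip{(a-a_L)(\omega)}{(\beta-\Pi\beta)(x)}.
\]
Since $\E\|\beta-\Pi\beta\|^2\le\E\|\beta\|^2\le C$, the expected oscillation is at most $C2^{-L}$. Lemma~\ref{lem:approx} completes the upper bound.

For the lower bound we build a response distribution with two angular frequencies, $1$ and $\ell$, whose tendencies to rotate the Fr\'echet mean cancel. An accurate output layer must retain frequency $1$ to move away from the center. It must then retain a comparable fraction of frequency $\ell$ to keep the cancellation, and this requires many features.

\paragraph{Step 1: Fourier expansion.}
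Put $\nu=\lfloor k/2\rfloor$. Each $\M$ contains a totally geodesic copy of $\mathbb S^{2\nu}$ or $\mathbb H^{2\nu}$ through $o$. For matrices, the set $\{AA^\top:A\in SO^+(k,1)\}$ is a totally geodesic copy of $\mathbb H^k$ under our normalization. Write the points of the copy near $o$ as $[z]$ with $z\in\C^\nu$. The rotations $[z]\mapsto[e^{\mathrm i\theta}z]$ extend to a group of isometries $T_\theta$ of $\M$ fixing $o$; for matrices they act by orthogonal conjugation.

Let $X$ be uniform on the unit sphere of $\C^\nu$. Choose $\sigma>0$ sufficiently small, depending only on $\rho$, and put $r=\sigma/10$. In particular, the points $[z]$ with $|z|\le\sigma$ lie in $\B_{\rho/3}$. From now on, constants depend only on $\rho$, and those in $O(\cdot)$ terms are absolute. For $j\ge0$ define
\[
f_j(\omega,x')=\frac1{2\pi}\int_0^{2\pi}d^2(\omega,[\sigma e^{\mathrm i\varphi}x'])\,e^{\mathrm ij\varphi}\dd\varphi .
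\]
A change of variable gives
\begin{equation}\label{eq:equiv}
f_j(T_\theta\omega,x')=e^{\mathrm ij\theta}f_j(\omega,x').
\end{equation}

Let $\zeta=\sum_lx_l\overline{x'_l}$. Expanding Eq.~\eqref{eq:G} gives $d^2([rx],[\sigma e^{\mathrm i\varphi}x'])=\sum_{t\ge0}c_t\{\re(e^{-\mathrm i\varphi}\zeta)\}^t$. Here $c_0=r^2+\sigma^2+O(\sigma^4)$ and, for $t\ge1$,
\[
c_t=-(-\kappa)^{t-1}\frac2t(r\sigma)^tI_t,\qquad
I_t=\int_0^\infty\big(\sqrt{1-\kappa r^2}\sqrt{1-\kappa\sigma^2}+\cosh u\big)^{-t}\dd u .
\]
We have $3^{-t}\le I_t\le I_1=1+O(\sigma^2)$. Integrating in $\varphi$,
\begin{equation}\label{eq:Fj}
F_j(x,x'):=f_j([rx],x')=\sum_{i\ge0}c_{j+2i}\,2^{-j-2i}\binom{j+2i}{i}\zeta^j|\zeta|^{2i}.
\end{equation}
For each $j\ge1$, all coefficients in this sum have the same sign. The real numbers $\tau_j=F_j(x,x)$ therefore satisfy, for every $\ell\ge2$,
\begin{equation}\label{eq:tau}
\tau_1=-r\sigma\{1+O(\sigma^2)\},\qquad |\tau_\ell|\ge(r\sigma/12)^\ell,\qquad \ell|\tau_\ell|\le2I_1\sum_{t\ge2}(r\sigma)^t\le|\tau_1|.
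\end{equation}

\paragraph{Step 2: The number of features carrying a frequency.}
The unitary group acts irreducibly on the symmetric tensors of order $j$ over $\C^\nu$, which form a space of dimension $D_j=\binom{\nu+j-1}{j}$. By Schur's lemma, $X^{\otimes j}$ has second-moment operator $I/D_j$ on that space. The kernel $\zeta^j$ thus has operator norm $1/D_j$.

Write $|\zeta|^{2i}=\sum_l\psi_l(x)\overline{\psi_l(x')}$ with $\sum_l|\psi_l|^2=1$. The quadratic form of $\zeta^j|\zeta|^{2i}$ at a function $h$ is then at most $D_j^{-1}\sum_l\|h\psi_l\|^2=\|h\|^2/D_j$. For $j\ge1$, the kernel $F_j/\tau_j$ is a convex combination of these positive semidefinite kernels. Setting $t_j=\iint s_gF_j\dd\mu\dd\mu$, we obtain from Eq.~\eqref{eq:budget}
\begin{equation}\label{eq:theta}
t_j=\tau_j\vartheta_j,\qquad 0\le\vartheta_j\le(q+1)/D_j\qquad(j\ge1).
\end{equation}
Also $\iint s_g\dd\mu\dd\mu=1$ and $0\le\iint s_g|\zeta|^{2i}\dd\mu\dd\mu\le1$, so
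\begin{equation}\label{eq:t0}
t_0=r^2+\sigma^2+O(\sigma^4),
\end{equation}
uniformly in $g$. All $t_j$ are real.

\paragraph{Step 3: The model.}
Fix $\ell\ge2$. Regard $\tau_0,\tau_1$ as functions of $r$ with $\sigma$ fixed. Since $d^2([z],[z'])-|z-z'|^2$ is analytic and vanishes to fourth order, their derivatives at $r=\sigma/10$ are $\tau_0'=2r+O(\sigma^3)$ and $\tau_1'=-\sigma+O(\sigma^3)$. Put
\[
\alpha_1=-\tau_0'/\tau_1'=\tfrac15+O(\sigma^2),\qquad \alpha_2=-\ell\tau_\ell/(3\tau_1).
\]
By Eq.~\eqref{eq:tau}, $|\alpha_2|\le1/3$. Let $Y=[\sigma e^{\mathrm i\varphi}X]$, where $\varphi$ is independent of $X$ with density
\[
(2\pi)^{-1}\{1+\alpha_1\cos\varphi+\alpha_2\sin\varphi+\tfrac13\sin\ell\varphi\}.
\]
Then $M=f_0+\alpha_1\re f_1+\alpha_2\im f_1+\frac13\im f_\ell$, and in particular
\[
M([re^{\mathrm i\theta}x],x)=\tau_0+\alpha_1\tau_1\cos\theta+\alpha_2\tau_1\sin\theta+\tfrac13\tau_\ell\sin\ell\theta .
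\]
The derivatives in $r$ and $\theta$ vanish at $(\sigma/10,0)$. Given $X=x$, all responses lie in the totally geodesic surface $\{[zx]:z\in\C\}$, so the gradient of $M(\cdot,x)$ at $[rx]$ is tangent to that surface and hence is zero. By convexity, $[rx]$ is the unique minimizer on $\B_\rho$. Every point outside $\B_\rho$ is farther from all responses than $o$ is. Thus $m_\oplus(x)=[rx]$ for each of the permitted choices of $\Omega$.

\paragraph{Step 4: Two optimality conditions.}
Let $\delta=\err(m_g)$ and $E=\{x:m_g(x)\in\B_\rho\}$. Define
\[
U_j(x)=1_E(x)\int s_g(x,x')f_j\{m_g(x),x'\}\dd\mu(x').
\]
On $\B_\rho$, Lemma~\ref{lem:factor} gives $f_j(\omega,x')=\ip{a(\omega)}{b_j(x')}$. Here the pairing is extended bilinearly, and $b_j$ is the corresponding Fourier coefficient of $b$, so $\|b_j\|\le C$. Therefore
\[
\E U_j(X)-t_j=\E\big\langle1_E(X)a\{m_g(X)\}-a\{m_\oplus(X)\},\ \Pi b_j(X)\big\rangle .
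\]
The first factor has norm at most $Cd\{m_g(X),m_\oplus(X)\}$. On $E$ this holds because $a$ is Lipschitz, and off $E$ because the distance is at least $\rho/2$. As $\Pi$ is a contraction,
\begin{equation}\label{eq:replace}
|\E U_j(X)-t_j|\le C\delta,
\end{equation}
with $C$ independent of $j$, $k$ and $q$.

The output minimizes $M_g(\cdot,x)$ along its orbit under $T_\theta$, and its objective value is at most that of $o$. By Eq.~\eqref{eq:equiv}, these two facts give
\begin{align*}
\alpha_2\re U_1-\alpha_1\im U_1+\tfrac\ell3\re U_\ell&=0,\\
U_0+\alpha_1\re U_1+\alpha_2\im U_1+\tfrac13\im U_\ell&\le M_g(o,x)=\sigma^2+O(\sigma^4).
\end{align*}
We used that $d^2(o,Y)$ is constant. Both relations hold trivially off $E$. Take expectations and apply Eqs.~\eqref{eq:theta}--\eqref{eq:replace} and the definition of $\alpha_2$. This yields
\[
|\tau_\ell|\,|\vartheta_\ell-\vartheta_1|\le C\delta,\qquad \alpha_1|\tau_1|\vartheta_1\ge r^2/2-C\delta .
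\]
For small $\sigma$ we have $\alpha_1|\tau_1|\le5r^2/2$. By Eq.~\eqref{eq:tau}, there is $c'\in(0,1)$ such that $\delta\le(c')^\ell$ implies both $C\delta\le r^2/4$ and $C\delta\le|\tau_\ell|/20$. In that case $\vartheta_1\ge1/10$ and $\vartheta_\ell\ge1/20$, and Eq.~\eqref{eq:theta} gives $q+1\ge D_\ell/20$. Taking $\ell=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small proves the lower bound.

Finally, suppose that $\log(1/\varepsilon)\le\sqrt k$ and $c\le1/3$. Then $D_\ell\ge(\nu/\ell)^\ell\ge k^{\ell/2}$, while $\binom{K+L}{L}\le(K+1)^L\le k^{2L}$. \qed

\subsection{Proof of Theorem~\ref{thm:hyp}}

\paragraph{Upper bound.}
By a volume comparison, $\B_R$ has a Borel partition into at most $C_ke^{(k-1)R}\delta^{-k}$ cells of diameter at most $\delta\le1$. Take as features the indicators that $m_\oplus(x)$ belongs to each cell. Then $M_g(\cdot,x)$ is the Fr\'echet function of $Y$ given the cell, and $m_g$ has the least risk among predictors that depend only on the cell. Since $d^2(\cdot,y)$ is $4R$-Lipschitz, its excess risk is at most $4R\delta$. With $\delta=\varepsilon^2/(8R)$, Eq.~\eqref{eq:growth} gives $\err^2(m_g)\le\varepsilon^2/2$. The function $M_g(\cdot,x)$ itself has quadratic growth, so the outputs of the networks in Lemma~\ref{lem:approx}(ii) converge to $m_g$ in mean square. This proves the upper bound in (i). The lower bound in (i) follows from (ii).

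\paragraph{An inequality for every design.}
Let $\mu$ be any law on the unit sphere of $\R^k$, let $Y=\exp_o(RX)$ with $R\ge1$, and put
\[
\Lambda_\ell=\sup_{x\in\operatorname{supp}\mu}\int|x\cdot x'|^\ell\dd\mu(x'),\qquad
Z_j(x)=\Big\|\int s_g(x,x')\,x'^{\otimes j}\dd\mu(x')\Big\|.
\]
By Eq.~\eqref{eq:budget} and the Schur test,
\begin{equation}\label{eq:Z}
\E Z_j^2\le1\ \text{ for all }j,\qquad \E Z_j^2\le(q+1)\Lambda_\ell\ \text{ for }j\ge\ell.
\end{equation}

For $0<t\le R$, define $d_t>0$ by $\cosh d_t=\cosh R\cosh t$. Put $\Delta=\cosh d_t+\cosh u$ and $w=\sinh R\sinh t/\Delta$, and note that $w\le\tanh t$. For a unit vector $e$, Eq.~\eqref{eq:G} gives
\begin{equation}\label{eq:hypseries}
d^2\{\exp_o(te),\exp_o(Rx')\}=d_t^2-\sum_{j\ge1}A_j(t)(e\cdot x')^j,\qquad A_j(t)=\frac2j\int_0^\infty w^j\dd u .
\end{equation}
Direct differentiation shows that
\[
0\le\partial_tw=-\coth t\;\partial_uw+\frac{\sinh R\,(\cosh R+e^{-u}\cosh t)}{\Delta^2}
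\le-\coth t\;\partial_uw+\frac{2\sinh R}{\Delta\cosh t}.
\]
Moreover, $\int_0^\infty\Delta^{-1}\dd u=d_t/\sinh d_t\le2R/(\sinh R\cosh t)$. It follows that
\[
0\le A_j'(t)\le2\tanh^{j-1}t\,\Big(\frac1j+\frac{4R}{\cosh^2t}\Big),
\]
which also justifies differentiating Eq.~\eqref{eq:hypseries} term by term. On the other hand,
\[
\partial_td_t^2=2d_t\frac{\cosh R\sinh t}{\sinh d_t}\ge2(R+t-2)\tanh t.
\]

Let $t=t(x)=d\{o,m_g(x)\}$. If $t>0$, moving the output toward $o$ cannot decrease the objective, so its outward radial derivative is nonpositive. Therefore
\begin{equation}\label{eq:radial}
(R+t-2)\tanh t\le\sum_{j\ge1}\tanh^{j-1}t\,\Big(\frac1j+\frac{4R}{\cosh^2t}\Big)Z_j(x).
\end{equation}
Fix $t_0\in[1,R]$ and consider the event $t\ge t_0$. For $j<\ell$, bound the coefficient of $Z_j$ by $1/j+16Re^{-2t_0}$. For $j\ge\ell$, use the inequality $z^{(j-1)/2}(1-z^2)\le4/j$ on $[0,1]$ to bound it by $(1+16R)j^{-1}\tanh^{(j-1)/2}R$. The sum of these last bounds over $j$ is at most $CR^2$. Taking $L^2(\mu)$ norms in Eq.~\eqref{eq:radial} and using Eq.~\eqref{eq:Z}, we obtain
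\begin{equation}\label{eq:master}
(R+t_0-2)\tanh t_0\;\mu(t\ge t_0)^{1/2}\le1+\log\ell+16R\ell e^{-2t_0}+CR^2\sqrt{(q+1)\Lambda_\ell}.
\end{equation}

\paragraph{Conclusion.}
Take $t_0=(1-\eta/3)R$ and $\ell=\lceil e^{(2-\eta)R}\rceil$. If $R^2(q+1)\Lambda_\ell\to0$ as $R\to\infty$, then Eq.~\eqref{eq:master} gives, uniformly in $g$,
\[
\mu(t\ge t_0)^{1/2}\le\frac{2-\eta}{2-\eta/3}+o(1).
\]
The limit is less than $1-\eta/3$. For large $R$ we therefore have $\mu(t<t_0)\ge\eta/3$. On that event $d\{Y,m_g(X)\}\ge\eta R/3$, which gives the claimed risk bound.

For the uniform law, $\Lambda_\ell\le C_k\ell^{-(k-1)/2}$, so $(q+1)\Lambda_\ell\le2C_ke^{-\eta(k-1)R/2}$. This proves (ii). For the empirical law, apply Bernstein's inequality conditionally on each $X_i$ and take a union bound. With probability at least $1-1/n$,
\[
\Lambda_\ell\le2C_k\ell^{-(k-1)/2}+C(\log n)/n .
\]
The second term contributes at most $C/R$ to $R^2(q+1)\Lambda_\ell$. The event does not depend on $g$, which proves (iii). \qed

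\subsection{Proof of Theorem~\ref{thm:untied}}

\paragraph{Common construction.}
Suppose that $d^2(\omega,y)=\ip{a(\omega)}{b(y)}$ with bounded maps into a separable Hilbert space. Put $A(\omega)=\E d^2(\omega,Y)$ and $\beta(x)=\E\{b(Y)\mid X=x\}-\E b(Y)$. Then
\[
M(\omega,x)=A(\omega)+\ip{a(\omega)}{\beta(x)},\qquad M_{u,h}(\omega,x)=A(\omega)+\ip{a(\omega)}{\Gamma u(x)},
\]
where $\Gamma$ has columns $\E\{h_j(X)\beta(X)\}$.

The possible columns form the linear space $S=\{\E\,h(X)\beta(X):h\in L^2(\mu)\}$. Any vector orthogonal to $S$ is orthogonal to $\beta(X)$ almost surely, so $\beta(X)$ lies in the closure of $S$ almost surely. Given $\delta>0$, choose a finite-dimensional $S_0\subset S$ such that $\beta_0=P_{S_0}\beta$ satisfies $\E\|\beta-\beta_0\|\le\delta$. Every linear map $\Gamma:\R^q\to S_0$ is realized by some $h$.

Draw $\Gamma$ as in Lemma~\ref{lem:gauss}. For each $x$, apply that lemma to $\beta_0(x)$, with a subspace $W_x$ and a set $T$ specified below, to define $u(x)$. By Fubini's theorem, some realization of $\Gamma$ satisfies its conclusions outside a set of $\mu$-measure at most $\pi_0=e^{-q/32}+e^{-z^2/2}$. Fix this realization and set $u=0$ on the exceptional set. Then $u$ is bounded and measurable. By Lemma~\ref{lem:approx}(ii), there is an untied network with $2q$ last-layer units whose objective is
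\begin{equation}\label{eq:decomp}
\widetilde M(\omega,x)=M(\omega,x)+\ip{a(\omega)}{\Gamma u(x)-\beta_0(x)}+e(\omega,x),
\end{equation}
where $\E\osc e(\cdot,X)$ is as small as we wish, by the choice of $\delta$ and of the network.

\paragraph{Part (i).}
Use the factorization in Lemma~\ref{lem:factor}. Let $W_x$ be spanned by $\beta_0(x)$ and the projections onto $S_0$ of the $K$ partial derivatives of $a$ at $v\{m_\oplus(x)\}$. Then $\dim W_x\le K+1$. Let
\[
T=\{D^2a(v)[v',v']:\ |v|\le\rho_1/2,\ |v'|\le1\}.
\]
This set contains $0$ and is a $C$-Lipschitz image of a subset of a ball of bounded radius in $\R^{2K}$. Hence $\operatorname{rad}(T)\le C$, and the Sudakov--Fernique inequality \citep[Chapter~7]{V18} gives $w(T)\le C\sqrt K$.

For nonexceptional $x$, consider $\psi(v)=\ip{a(v)}{\Gamma u(x)-\beta_0(x)}$. Its gradient vanishes at $v\{m_\oplus(x)\}$, because $\Gamma u(x)-\beta_0(x)\in S_0\cap W_x^\perp$. Its Hessian has norm at most $C(\sqrt K+z)/\sqrt q$ on the coordinate ball. Choose $z^2=2\log(4/\varepsilon^2)$ and $q=\lceil C'\{K+\log(1/\varepsilon)\}\rceil$ with $C'$ large. Then $q\ge16(K+1)$ and $\pi_0\le\varepsilon^2/2$. Taylor's formula and the bi-Lipschitz property of the chart give
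\[
\big|\psi\{v(\omega)\}-\psi\{v(m_\oplus(x))\}\big|\le\tfrac14d^2\{\omega,m_\oplus(x)\}.
\]
Combining this with Eqs.~\eqref{eq:growth} and~\eqref{eq:decomp}, every minimizer $\widetilde m(x)$ of $\widetilde M(\cdot,x)$ satisfies $d^2\{\widetilde m(x),m_\oplus(x)\}\le4\osc e(\cdot,x)$. The diameter is at most $1$, so
\[
\err^2(\widetilde m)\le\pi_0+4\,\E\osc e(\cdot,X)\le\varepsilon^2 .
\]

\paragraph{Part (ii).}
Hyperbolic distance is of negative type \citep{FH74}: there is a map $\Phi$ into a Hilbert space with $\Phi(o)=0$ and $\|\Phi(\omega)-\Phi(y)\|^2=d(\omega,y)$. Thus $d(\omega,y)=\ip{\phi(\omega)}{\phi'(y)}$, where
\[
\phi(\omega)=\big(d(o,\omega)/\sqrt R,\ \sqrt R,\ \Phi(\omega)\big),\qquad
\phi'(y)=\big(\sqrt R,\ d(o,y)/\sqrt R,\ -2\Phi(y)\big).
\]
Take $a=\phi\otimes\phi$ and $b=\phi'\otimes\phi'$. On $\B_R$ these satisfy
\[
\|a\|\le3R,\qquad\|b\|\le6R,\qquad\|a(\omega)-a(\omega')\|\le6\sqrt{R\,d(\omega,\omega')}.
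\]
The map $\exp_o$ is $(\sinh R)/R$-Lipschitz on the tangent ball, so $\B_R$ has a $t$-net with at most $(1+2t^{-1}\sinh R)^k$ points. Dudley's inequality \citep[Chapter~8]{V18} gives $w(T)\le CR\sqrt{kR}$ for $T=a(\B_R)$.

Let $W_x$ be the span of $\beta_0(x)$, and choose $z^2=2\log(16R^2/\varepsilon^2)$ and $q=\lceil C'k(R/\varepsilon)^5\rceil$. For $C'$ large we have $\pi_0\le\varepsilon^2/(8R^2)$ and, for nonexceptional $x$,
\[
\sup_\omega|\ip{a(\omega)}{\Gamma u(x)-\beta_0(x)}|\le\frac{CR^2(\sqrt{kR}+z)}{\sqrt q}\le\frac{\varepsilon^2}8 .
\]
Eq.~\eqref{eq:growth} with $\lambda=1$ and Eq.~\eqref{eq:decomp} now give
\[
\err^2(\widetilde m)\le4R^2\pi_0+\varepsilon^2/4+\E\osc e(\cdot,X)\le\varepsilon^2 .
\]
This completes the proof. \qed

\end{document}
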